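# On the limits of individual optimality in collaborative personalized linear bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Zhou, Yang and Diggavi study $m$ linear bandit agents in dimension $d$ whose parameters come from a Gaussian or sub-Gaussian population with known heterogeneity $\sigma$. Their algorithm gives the benefit of collaboration both to the group and to every agent. They ask whether there is a fundamental gap when $\sigma$ is unknown. We show that there is one for finite action sets. With $k$ actions, the best factor within which one policy can keep both guarantees is $\tilde\Theta(\min\{m^{1/4},(d/\log k)^{1/6}\})$.

The gap comes from a sharp threshold. Suppose the average regret over $n$ rounds must be at most $W$ for all parameters. If $n\sigma\sqrt d\le(1-\eta)W$, this requirement is free, up to logarithms, for every agent of a Gaussian population. If $n\sigma\sqrt d\ge(1+\eta)W$, some agent must pay $\Omega(dn\log k/W)$, however many agents share the work. An algorithm that does not know $\sigma$ matches both bounds. With polynomially many actions, the optimal individual regret can jump by $\tilde\Theta(\sqrt d)$ at the threshold.

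## 1 Introduction

In collaborative personalized linear bandits, each agent has its own parameter, and the parameters are drawn from a common population. Huang et al. [12] found the minimax regret for the population $\mathcal N(\mu,\sigma^2I)$ and the unit-ball action set. For $k$ actions, their algorithm CP-PE gives per-agent regret of order

$$B(\sigma)=\sqrt{dsn/m}+\min\{n\sigma\sqrt s,\ \sqrt{dsn}\},\qquad s=\log k,\tag{1}$$

up to logarithms and a start-up term. We have made the dependence on $\log k$ explicit. The bound holds with high probability for all agents at once, and it extends to sub-Gaussian populations. It beats the rate $\sqrt{dsn}$ of independent learning for $n\ll d/\sigma^2$.

CP-PE uses $\sigma$ to decide how long to pool data. If the agents differ more than it assumes, pooling can cause linear regret. A policy without this knowledge has to check for disagreement, and one might expect the check to be cheap when divided among many agents. This leads to our question: **can every agent keep the benefit of collaboration while the group is protected against a wrong population model?**

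The answer changes abruptly at a horizon well below $d/\sigma^2$. Before that horizon, the agents can share a test of the variance of their mean rewards. After it, there is a harmful population that looks Gaussian until a single agent has explored at length.

### Our Contributions

- **Regret Characterization.** We determine the optimal individual regret under a worst-case constraint on the joint regret, with the exact location of the threshold (Theorem 1). We deduce the price of unknown heterogeneity (Theorem 2).
- **Information-Theoretic Lower Bound.** We construct a population with fewer than $k$ types that no adaptive policy distinguishes from a Gaussian one until some agent has gathered order $\log k$ nats. We also show that (1) is optimal for finite action sets, a case for which [12] gives no lower bound (Theorem 3).
- **Optimal Algorithm.** Audited Phased Elimination (A-PE) attains the upper bounds on every finite action set without knowing $\sigma$ (Theorem 4).

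### 1.1 Related Work

Heterogeneous linear bandits have been studied with a bound on pairwise distances [4] and with a known hierarchical prior [10]. Ghosh et al. [5] adapt to unknown heterogeneity under stochastic contexts, whereas our action set is fixed and arbitrary. For multi-armed bandits with unknown dissimilarity, Wang et al. [18] prove a gap-dependent lower bound. They note that it leaves room for gap-independent gains, which are our subject. Minimizing Bayes risk under a cap on worst-case risk goes back to Hodges and Lehmann [9]. Polynomial costs of adaptation are known for continuum-armed bandits [7].

The closest trade-offs concern one agent with a favored action. Lattimore [14], for $d$ arms, and Cutkosky et al. [3], for the ball, show that worst-case regret $W$ costs about $dn/W$ against that action. For a group protected on average, our upper bound shows that this cost can be shared until it is absorbed by (1). The cost we identify cannot be shared, is larger by a factor $\log k$, and appears only above a critical heterogeneity.

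Our lower bound uses the idea of soft covering [19, 8], in a form that must hold for measurements chosen adaptively with knowledge of the codebook. Jin [13] also hides a good action among Gaussian ones, in a model with adaptively changing action sets. Our test builds on norm estimation by repeated pulls, developed for the ball in [3, 16], and on Levin's multi-scale sampling strategy (see [6]).

## 2 Problem Formulation

There are $m$ agents and a common set $\mathcal A$ of at most $k$ actions in the unit ball $\mathcal B_2^d$. In round $t\le n$, agent $i$ plays $x_{i,t}\in\mathcal A$ and observes $\langle x_{i,t},\theta_i\rangle$ plus independent $\mathcal N(0,1)$ noise. A policy may be randomized and may use all agents' past observations. The pseudo-regret of agent $i$ is

$$\hat R_i=\sum_{t=1}^n\max_{x\in\mathcal A}\langle x-x_{i,t},\theta_i\rangle .$$

Let $\sigma\in[0,1]$. A population $P$ is *$\sigma$-sub-Gaussian* if its mean $\mu$ lies in $\mathcal B_2^d$ and $\mathbb E e^{\langle v,\theta-\mu\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. The *Gaussian* populations are $P_{\mu,\sigma}=\mathcal N(\mu,\sigma^2I)$ with $\mu\in\mathcal B_2^d$.

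**Definition 1 (Global and individual regret).** For $\theta_1,\dots,\theta_m$ i.i.d. from $P$,

$$R^{\rm avg}(P)=\mathbb E\,\frac1m\sum_i\hat R_i,\qquad R^{\max}(P)=\mathbb E\max_i\hat R_i .$$

**Definition 2 (Safe policy).** A policy is *$W$-safe* if $\mathbb E\frac1m\sum_i\hat R_i\le W$ for all fixed $\theta_1,\dots,\theta_m\in\mathcal B_2^d$.

**Definition 3 (Competitive policy).** A policy is *$\rho$-competitive* if, for every $\sigma\in[0,1]$, it has $R^{\rm avg}\le\rho B(\sigma)$ on all $\sigma$-sub-Gaussian populations and $R^{\max}\le\rho B(\sigma)$ on all $P_{\mu,\sigma}$.

Fix $\eta\in(0,1/2]$ and set

$$\kappa=\eta/20,\qquad L=10\log n,\qquad S=s+L,\qquad W_0=L^4\sqrt{dsn}.$$

Throughout, $d\ge2$ and, for a sufficiently large $C_0=C_0(\eta)$,

$$C_0\log(dm)\le s\le d,\qquad n\ge md^3,\qquad W_0\le W\le n.\tag{2}$$

Thus $k$ ranges from polynomial in $dm$ to exponential in $d$. Also, $s,d,n,L$ exceed any constant we need.

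**Notations.** Constants may depend on $\eta$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$ only. Unlike in [12], they do not hide $\log k$. We write $\gamma=\mathcal N(0,I_d)$ and $\gamma(h)=\int h\,d\gamma$, and similarly for other measures.

## 3 Main Results & Technical Overview

### 3.1 Algorithm Overview: Audited Phased Elimination

A-PE starts with pooled phased elimination. Before each early phase, the agents *audit* the current design by testing whether their mean rewards vary too much on its support. If no audit raises an alarm, they pool until the end. After an alarm, each agent finds its own near-optimal actions, and the group then pools on the actions acceptable to everyone. This fallback uses the two stages of CP-PE in the opposite order.

### 3.2 Main Results: A Sharp Threshold and the Price of Unknown Heterogeneity

Define the minimax individual regret of safe policies by

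$$\overline R(\sigma,W)=\sup_{\mathcal A}\ \inf_{W\text{-safe policies}}\ \sup_{\mu\in\mathcal B_2^d}R^{\max}(P_{\mu,\sigma}).$$

The policy in this definition may know $\sigma$.

**Theorem 1 (Sharp threshold).** Under (2), the minimax individual regret is as follows.

| | $n\sigma\sqrt d\le(1-\eta)W$ | $n\sigma\sqrt d\ge(1+\eta)W$ |
|---|---|---|
| Without the safety constraint | $\tilde\Theta(B(\sigma))$ | $\tilde\Theta(B(\sigma))$ |
| $\overline R(\sigma,W)$ | $\tilde\Theta(B(\sigma))$ | $\tilde\Theta(B(\sigma)+dsn/W)$ |

**Regret Characterization.** Take $W=W_0$. The group must then do as well as independent learning, up to logarithms, whatever the parameters are. The threshold lies at $n=\tilde\Theta(s/\sigma^2)$.

Below the threshold, every agent keeps the full benefit (1). Above it, the individual regret is $\tilde\Theta(\sqrt{dsn})$, as if there were no collaboration. So the benefit ends near $s/\sigma^2$ instead of $d/\sigma^2$, and it ends with a jump by a factor $\tilde\Theta(\min\{\sqrt m,\sqrt{d/s}\})$.

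**Theorem 2 (Price of unknown heterogeneity).** Assume also that $m\ge C_0S$. Let $\rho^*$ be the infimum of those $\rho$ for which every action set admits a $\rho$-competitive policy. Then

$$\rho^*=\tilde\Theta\big(\min\{m^{1/4},\,(d/s)^{1/6}\}\big).$$

A policy that is told $\sigma$ can meet both requirements of Definition 3 at that $\sigma$ with $\rho=\tilde O(1)$.

**Remark 1 (Scope).** The individual guarantee concerns all agents simultaneously, as in the analysis of CP-PE. We claim no gap for the weaker quantity $\max_i\mathbb E\hat R_i$, which random relabeling makes equal to $R^{\rm avg}$. The lower bounds are for worst-case action sets. They use one non-Gaussian population, from the sub-Gaussian class that CP-PE covers.

## 4 Information-Theoretic Lower Bound

**Theorem 3 (Lower bounds).** Assume (2).

(a) For every $\sigma$ there is an action set on which every policy has $\sup_\mu R^{\rm avg}(P_{\mu,\sigma})=\Omega(B(\sigma))$.

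(b) Suppose $n\sigma\sqrt d\ge(1+\eta)W$ and $\sigma\le\sqrt{d/n}$. There are an action set, a mean $\mu$, and a population $Q$ supported in $\mathcal B_2^d$ such that, for every policy,

$$R^{\rm avg}(Q)\le W\quad\Longrightarrow\quad R^{\max}(P_{\mu,\sigma})=\Omega(dsn/W).$$

The policy in (b) may know both populations exactly.

We sketch the idea. Draw a Gaussian codebook, and offer a default action together with one slightly costly action per codeword. A Gaussian deviation $\theta_i-\mu$ has inner product $O(\sigma\sqrt s)$ with every codeword direction, so the default is best. Under $Q$, the deviation is $\sigma$ times a random codeword, and the matching direction gains about $\sigma\sqrt d$. This is the origin of the threshold $W=n\sigma\sqrt d$.

The main difficulty is that the policy knows the codebook, so we cannot average over the codebook as in the usual soft-covering proof. We use instead that, for every history, the level sets of the posterior density are quadratic sets. One codebook approximates $\gamma$ on all such sets at once. The error is polynomially small in $k$, so it can be summed over the agents.

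## 5 Proof of Theorem 3

Let $K=\lceil e^{c_1s}\rceil$, $b=\log K$ and $\alpha=K^{-2/5}$. We choose $c_1=c_1(\eta)$ small and then $C_0$ large. Then $K+1\le k$, $\ c_1s\le b\le2c_1s\le 2c_1d$, and $K$ exceeds any fixed power of $dm$ that we need.

### 5.1 Soft covering against adaptive policies

For $g_1,\dots,g_K\in\mathbb R^d$, let $\nu$ be their uniform distribution and let $w_j=g_j/\|g_j\|$. Let $\tilde g_j$ be $g_j$ with its first coordinate set to zero.

**Lemma 1.** There are $g_1,\dots,g_K$ such that:

1. $|\nu(p>0)-\gamma(p>0)|\le\alpha$ for every polynomial $p$ of degree at most two;
2. $(1-\kappa)\sqrt d\le\|\tilde g_j\|\le\|g_j\|\le2\sqrt d$ for all $j$;
3. $\langle w_j,w_{j'}\rangle\le0.01$ for all $j\ne j'$.

*Proof.* Draw the $g_j$ independently from $\gamma$. The sets in item 1 have VC dimension at most $\binom{d+2}2$. The expected uniform deviation of an empirical measure is $O(\sqrt{\text{VC dimension}/K})$ [17, Theorem 8.3.23]. Here this is $O(d/\sqrt K)\le\alpha/10$, so item 1 fails with probability at most $1/10$. By Gaussian concentration, items 2 and 3 fail with probability $O(K^2e^{-c\kappa^2d})\le1/10$, where $c$ is absolute. ∎

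Fix such a codebook.

**Lemma 2.** Let $g\sim\gamma$. Suppose that, given some data, $g$ has law $\mathcal N(\hat g,\Sigma)$ with $\Sigma=(I+V)^{-1}$ and $V\succeq0$. Let $h$ be the density of this law with respect to $\gamma$. There is a function $Z\ge0$ of the data, with $\mathbb EZ=1$, such that

$$\frac1K\sum_{j\ne j_0}h(g_j)\ \ge\ 1-Z\sqrt{2\alpha\,e^{\operatorname{tr}V}}\qquad\text{for all }j_0 .$$

*Proof.* Since $\mathbb E[e^{\langle v,g\rangle}\mid\text{data}]=e^{\langle v,\hat g\rangle+v^\top\Sigma v/2}$, the variable $e^{\langle v,\hat g\rangle-v^\top(I-\Sigma)v/2}$ has mean one for each $v$. As in the method of mixtures [1], we integrate over $v\sim\gamma$. This shows that

$$Z=\det(2I-\Sigma)^{-1/2}\exp\big(\tfrac12\hat g^\top(2I-\Sigma)^{-1}\hat g\big)$$

has mean one. A second Gaussian integral gives

$$\gamma(h^2)=\frac{\exp\big(\hat g^\top(2I-\Sigma)^{-1}\hat g\big)}{\sqrt{\det\Sigma\,\det(2I-\Sigma)}}=Z^2\sqrt{\det(I+2V)}\le Z^2e^{\operatorname{tr}V}.$$

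The function $\log h$ is a polynomial of degree at most two. By Lemma 1 and $1/K\le\alpha$, the codewords other than $g_{j_0}$ give $\{h>u\}$ mass at least $\gamma(h>u)-2\alpha$. Integrate over $u\in(0,M)$ and use $\min\{h,M\}\ge h-h^2/(4M)$:

$$\frac1K\sum_{j\ne j_0}h(g_j)\ge\gamma(\min\{h,M\})-2\alpha M\ge1-\frac{\gamma(h^2)}{4M}-2\alpha M.$$

Optimizing over $M$ gives $1-\sqrt{2\alpha\gamma(h^2)}$. ∎

The lemma applies to observations $\langle z_t,g\rangle+\mathcal N(0,1)$ with adaptively chosen $z_t$, where $V=\sum_tz_tz_t^\top$. By Bayes' rule, $h(g_j)$ is then the likelihood ratio of the data under $g=g_j$ against $g\sim\gamma$. We always count the policy's random seed as part of the data.

### 5.2 Lower bound above the threshold

We prove (b). Put $\omega=(1+\eta)W/n$, so that $\omega\le\sigma\sqrt d\le d/\sqrt n\le1/4$. Let $\mu=e_1/2$. The actions are $0$ and

$$x_j=\frac{(1-\kappa)\omega}{\sigma\sqrt d}\,\frac{\tilde g_j}{\|\tilde g_j\|}-2\kappa\omega e_1,\qquad j\le K.$$

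They satisfy $\|x_j\|\le\omega/(\sigma\sqrt d)\le1$.

Write $\theta_i=\mu+\sigma g^{(i)}$. Let $\mathbb P_0$ be the law of the experiment when the $g^{(i)}$ are i.i.d. from $\gamma$, and $\mathbb P_1$ its law when they are i.i.d. from $\nu$. The second population is $Q$. It lies in the unit ball because $1/2+2\sigma\sqrt d\le1$.

Let $\mathcal E$ be the event that every agent plays at most $T=db/(5\omega^2)$ nonzero actions. By (2), $T\le n/L^8\le\kappa n$.

**The populations are indistinguishable on $\mathcal E$.** The likelihood of a history is a parameter-free factor times a product over agents, with factor $i$ depending only on $g^{(i)}$. Under $\mathbb P_0$, the posterior of $g^{(i)}$ is therefore as in Lemma 2, with $V_i=\sigma^2\sum_tx_{i,t}x_{i,t}^\top$. Call its density $h_i$. The likelihood ratio of the history under $\mathbb P_1$ against $\mathbb P_0$ is $\prod_i\nu(h_i)$.

On $\mathcal E$ we have $\operatorname{tr}V_i\le T\omega^2/d=b/5$. Lemma 2 gives, on this event,

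$$\prod_i\nu(h_i)\ge\prod_i\big(1-\sqrt2K^{-1/10}Z_i\big)_+\ge1-\sqrt2K^{-1/10}\sum_iZ_i .$$

Integrating over $\mathcal E$,

$$\mathbb P_1(\mathcal E)\ge\mathbb P_0(\mathcal E)-\sqrt2\,mK^{-1/10}\ge\mathbb P_0(\mathcal E)-\kappa.\tag{3}$$

**Under $Q$, the event $\mathcal E$ is costly.** If $g^{(i)}=g_j$, then

$$\langle x_j,\theta_i\rangle\ge(1-\kappa)^2\omega-2\kappa\omega\ge(1-4\kappa)\omega.$$

On $\mathcal E$, every agent plays $0$ at least $(1-\kappa)n$ times. Its regret is thus at least $(1-5\kappa)(1+\eta)W\ge(1+\eta/2)W$. So $R^{\rm avg}(Q)\le W$ forces $\mathbb P_1(\mathcal E)\le1-\eta/3$. By (3), $\mathbb P_0(\mathcal E^c)\ge5\kappa$.

**Under $P_{\mu,\sigma}$, its complement is costly.** Each $\langle x_j,\theta_i\rangle$ is Gaussian with mean $-\kappa\omega$ and variance at most $\omega^2/d$. Except with probability $mKe^{-\kappa^2d/8}\le\kappa$, all of these values are at most $-\kappa\omega/2$. Hence, with probability at least $4\kappa$, some agent has regret at least

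$$\frac{\kappa\omega T}2=\frac{\kappa db}{10\,\omega}=\Omega(dsn/W).\qquad∎$$

### 5.3 Lower bound without safety

We prove (a) through two bounds.

**Learning the mean.** Use the actions $w_j$. Let $\mu=\lambda g_J$, with $J$ uniform and $\lambda^2=b/(5mn)$, so that $\|\mu\|\le1$. Include the deviations $u_i=\theta_i-\mu$ in the data, and let $\hat J$ index the action played most often overall.

Apply Lemma 2 to the reference model $\mu=\lambda g$, $g\sim\gamma$. Here $\operatorname{tr}V=b/5$, and taking $j_0=\hat J$ gives $\mathbb P(\hat J\ne J)\ge1-\sqrt2K^{-1/10}\ge1/2$.

When $\hat J\ne J$, at least half of all pulls $x$ differ from $w_J$. Each such pull has $\langle w_J-x,\mu\rangle\ge\lambda\sqrt d/2$. Moreover,

$$\mathbb E\langle w_J-x_{i,t},u_i\rangle\ge-\mathbb E\max_j\langle w_j,u_i\rangle\ge-\sigma\sqrt{2b}.$$

Therefore

$$\sup_\mu R^{\rm avg}(P_{\mu,\sigma})\ge\tfrac18\sqrt{dbn/(5m)}-n\sigma\sqrt{2b}.\tag{4}$$

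**Learning the deviation.** Suppose $\sigma>0$. Let $\mu=0$, $\delta=1/400$ and $\lambda=\min\{\sigma,\sqrt{\delta d/(8n)}\}$. Use the actions $(\lambda/\sigma)w_j$, and fix an agent with parameter $\sigma g$.

The expected maximum of $K$ independent standard Gaussians is $(1-o(1))\sqrt{2b}$. By item 3 of Lemma 1 and the Sudakov–Fernique inequality, the agent's expected optimal reward is at least $1.35\lambda\sqrt b$.

Let $\mathcal N(\hat g_t,I-D_t)$ be the posterior of $g$ after round $t$, and put $M_{j,t}=\langle w_j,\hat g_t\rangle$. The expected reward in round $t+1$ is at most $\lambda\,\mathbb E\max_jM_{j,t}$. The Gaussian update formulas give

$$0\preceq D_{t-1}\preceq D_t\preceq I,\qquad\operatorname{tr}D_t\le n\lambda^2\le\delta d/8.$$

They also show that $M_{j,t}$ is a martingale with conditionally Gaussian increments of variance $w_j^\top(D_t-D_{t-1})w_j\le\lambda^2\le\delta$.

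Let $t_j$ be the first time that $w_j^\top D_tw_j>\delta$. Few codewords ever reach this time. Indeed, for fixed $0\preceq D\preceq I$ with $\operatorname{tr}D\le\delta d/8$, a Chernoff bound gives

$$\gamma\{v:v^\top Dv>\delta d/2\}\le e^{-\delta d/8}\det(I-D/2)^{-1/2}\le e^{-\delta d/16}\le\alpha.$$

By items 1 and 2 of Lemma 1, on every history at most $2\alpha K=2K^{3/5}$ indices have $t_j\le t$.

Split $M_{j,t}=X_j+Y_j$, where $X_j=M_{j,\min\{t,t_j\}}$. The accumulated conditional variance of $X_j$ is at most $2\delta$. That of $Y_j$ is at most $1$, and $Y_j=0$ unless $t_j\le t$. For $u>0$, conditioning at time $\min\{t,t_j\}$ in the second bound, we get

$$\mathbb Ee^{u\max_jX_j}\le Ke^{u^2\delta},\qquad\mathbb Ee^{u\max_jY_j}\le1+e^{u^2/2}\sum_j\mathbb P(t_j\le t)\le(1+2K^{3/5})e^{u^2/2}.$$

Jensen's inequality and optimization over $u$ give $\mathbb E\max_jX_j\le0.1\sqrt b$ and $\mathbb E\max_jY_j\le1.1\sqrt b$. Hence

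$$R^{\rm avg}(P_{0,\sigma})\ge0.1\,n\lambda\sqrt b=\Omega\big(\min\{n\sigma\sqrt s,\sqrt{dsn}\}\big).\tag{5}$$

If the second term of (4) is at most half the first, then (4) is $\Omega(B(\sigma))$. Otherwise (5) is $\Omega(B(\sigma))$. ∎

## 6 Algorithm: Audited Phased Elimination

We use the Kiefer–Wolfowitz theorem [15, Theorem 21.1], applied in the span of a finite set $\mathcal C\subset\mathbb R^d$. It gives a *design*: a distribution $\pi$ on at most $d^2$ points of $\mathcal C$ such that

$$\max_{x\in\mathcal C}\langle x,v\rangle^2\le d\,\mathbb E_{x\sim\pi}\langle x,v\rangle^2\qquad\text{for all }v.\tag{6}$$

Fix one design for each set. The first block below is standard phased elimination [15], pooled as in [12].

**Elim$(I,\mathcal C,\varepsilon)$**, for a set $I$ of agents.

1. Let $\pi$ be the design of $\mathcal C$. The agents of $I$ play each $x$ in its support $\lceil2dS\pi(x)/(|I|\varepsilon^2)\rceil$ times, all in the same order.
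2. Let $\hat\theta$ be the average of their least-squares estimates.
3. Pad the call to $d^2+\lceil2dS/(|I|\varepsilon^2)\rceil$ rounds with a fixed action of $\mathcal C$.
4. Return $\{x\in\mathcal C:\max_{x'\in\mathcal C}\langle x'-x,\hat\theta\rangle\le3\varepsilon\}$.

**Audit$(\pi,\tau)$**, with $\beta=6L/(\kappa\sqrt m)$ and $T=4\beta L^2/(\kappa\tau)$.

1. Draw an i.i.d. sequence from $\pi$, without playing it. Let $J_x$ be the position at which $x$ first appears.
2. All agents play each $x$ in the support $T_x=\lceil T/J_x\rceil$ times, in the same order.
3. Let $\bar y_i(x)$ be agent $i$'s average reward on $x$, and let $\bar y(x)$ be its average over the agents. Set
$$\hat q(x)=\frac1m\sum_i\big(\bar y_i(x)-\bar y(x)\big)^2-\frac{m-1}{mT_x}.$$
4. Raise an alarm if $\hat q(x)>(1+\kappa)\tau+\beta/T_x$ for some $x$.

From now on, let $\omega=(1-5\kappa)W/n$ and $\varepsilon_\ell=2^{-\ell}$. Let $\ell^*$ be the largest $\ell\ge0$ with $\varepsilon_\ell\ge L\omega/\kappa$, or $0$ if there is none. Set $\tau_\ell=\omega^2\varepsilon_\ell/(d\varepsilon_{\ell^*})$. For $\ell\le\ell^*$ we have

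$$\ell^*\le L,\qquad\omega\le\varepsilon_{\ell^*}\le2L\omega/\kappa,\qquad d/n\le\omega^2\le d\tau_\ell\le\varepsilon_\ell^2.\tag{7}$$

**Algorithm A-PE$(W)$.** Stop whenever round $n$ is reached.

- **Stage 1.** Set $\mathcal A_0=\mathcal A$. In phase $\ell=0,1,\dots$, let $\pi_\ell$ be the design of $\mathcal A_\ell$. If $\ell\le\ell^*$, run Audit$(\pi_\ell,\tau_\ell)$, and go to Stage 2 on an alarm. If there is no alarm, or if $\ell>\ell^*$, set $\mathcal A_{\ell+1}=$ Elim$([m],\mathcal A_\ell,\varepsilon_\ell)$.
- **Stage 2.** Each agent $i$ restarts from $\mathcal A$ and runs Elim alone with $\varepsilon_0,\varepsilon_1,\dots$, through the first phase with $5\varepsilon_\ell\le\omega$. Call the result $\mathcal C_i$.
- **Stage 3.** If $\bigcap_i\mathcal C_i$ is nonempty, run pooled Elim from this set with $\varepsilon_0,\varepsilon_1,\dots$. Otherwise, each agent $i$ repeats an action of $\mathcal C_i$.

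**Theorem 4 (Regret of A-PE).** Under (2), the following hold on every action set.

(a) A-PE is $W$-safe. It has $R^{\rm avg}=O(W)$ on every $1$-sub-Gaussian population.

(b) On every $\sigma$-sub-Gaussian population with $\sigma\le\sqrt{d/n}$, it has $R^{\max}=\tilde O(B(\sigma)+dsn/W)$. This improves to $\tilde O(B(\sigma))$ if $n\sigma\sqrt d\le(1-\eta)W$ and either the population is $P_{\mu,\sigma}$ or $m\ge C_0S$.

(c) On every Gaussian population, it has $R^{\max}=\tilde O(W)$.

## 7 Regret Analysis for A-PE

### 7.1 Analysis of the two blocks

Fix parameters with

$$|\langle x,\theta_i\rangle|\le2\sqrt S\qquad\text{for all }x\in\mathcal A,\ i\le m.\tag{8}$$

Let $\bar\theta=\frac1m\sum_i\theta_i$, and define

$$\Delta(x)=\max_{x'\in\mathcal A}\langle x'-x,\bar\theta\rangle,\qquad f_i(x)=\langle x,\theta_i-\bar\theta\rangle,\qquad q(x)=\frac1m\sum_if_i(x)^2.$$

Let $G_i=\max_{x\in\mathcal A}(f_i(x)-\Delta(x))$, and let $\bar G$ be the average of the $G_i$. The regret of agent $i$ for one pull of $x$ is exactly

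$$\Delta(x)+G_i-f_i(x).\tag{9}$$

Since $\sum_if_i=0$, the average regret is $\Delta(x)+\bar G$ when all agents play $x$.

**Lemma 3.** Measure gaps within $\mathcal C$ under the average parameter of $I$. With probability at least $1-2e^{-L}$, Elim$(I,\mathcal C,\varepsilon)$ keeps all actions with gap at most $\varepsilon$, and only actions with gap at most $5\varepsilon$.

*Proof.* For $x\in\mathcal C$, the estimate $\langle x,\hat\theta\rangle$ is Gaussian and unbiased. By (6), its variance is at most $\varepsilon^2/(2S)$. So all errors are at most $\varepsilon$, except with probability $2ke^{-S}=2e^{-L}$. ∎

**Lemma 4.** Let $1/n\le\tau\le1$. With probability at least $1-3d^2e^{-L}$, Audit$(\pi,\tau)$ has both of the following properties.

1. If $q\le\tau$ on the support of $\pi$, there is no alarm.
2. If there is no alarm, then $\mathbb E_\pi q\le(1+4\kappa)\tau$.

*Proof.* Given the $T_x$, the variable $X=T_x\sum_i(\bar y_i(x)-\bar y(x))^2$ is chi-square with $m-1$ degrees of freedom and noncentrality $\Lambda=mT_xq(x)$. By [2, Lemma 8.1], with probability at least $1-2e^{-L}$,

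$$|X-(m-1)-\Lambda|\le2\sqrt{(m+2\Lambda)L}+2L.\tag{10}$$

The right side is at most $\kappa\Lambda+6L\sqrt m/\kappa$. After a union bound, $|\hat q(x)-q(x)|\le\kappa q(x)+\beta/T_x$ on the whole support. This gives property 1.

Let $r=((1-\kappa)q-(1+\kappa)\tau)_+$. If there is no alarm, then $r(x)\le2\beta J_x/T$ on the support. If $r$ vanishes there, property 2 is immediate.

Otherwise, let $u^*>0$ maximize $u\,\pi(r\ge u)$, and let $p=\pi(r\ge u^*)$. These numbers do not depend on the audit's randomness. Except with probability $e^{-L}$, some $x$ with $r(x)\ge u^*$ has $J_x\le\lceil L/p\rceil\le2L/p$. In that case, no alarm implies

$$u^*p\le4\beta L/T=\kappa\tau/L=:A.$$

By (8), $r\le4S$. Therefore

$$\mathbb E_\pi r\le\int_0^{4S}\min\{1,A/u\}\,du=A\big(1+\log(4S/A)\big)\le AL=\kappa\tau.$$

It follows that $\mathbb E_\pi q\le\frac{1+2\kappa}{1-\kappa}\tau\le(1+4\kappa)\tau$. ∎

The *good event* is that the conclusions of Lemmas 3 and 4 hold for all calls started by round $n$. For this purpose we imagine that unfinished calls are completed. The good event fails with probability $O(n^2e^{-L})=O(n^{-8})$. On it, every action played in a phase $\ell\ge1$ has gap at most $10\varepsilon_\ell$ for the parameter being learned.

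**Lemma 5.** On the good event, if audits $0,\dots,\ell$ raise no alarm, then

$$\bar G\le(1+2\kappa)\sqrt{d\tau_\ell}+\kappa\omega .$$

*Proof.* Let $F_{i,j}=\max_{x\in\mathcal A_j}|f_i(x)|$. An action removed in phase $j$ has $\Delta(x)>\varepsilon_j$. For such an action,

$$f_i(x)-\Delta(x)\le F_{i,j}-\varepsilon_j\le F_{i,j}^2/(4\varepsilon_j).$$

Hence

$$G_i\le F_{i,\ell}+\sum_{j<\ell}\frac{F_{i,j}^2}{4\varepsilon_j}.\tag{11}$$

By (6) and Lemma 4, $\frac1m\sum_iF_{i,j}^2\le d\,\mathbb E_{\pi_j}q\le(1+4\kappa)d\tau_j$. So the first term of (11) averages to at most $(1+2\kappa)\sqrt{d\tau_\ell}$.

If the sum is nonempty, then $\ell^*\ge1$ and $\varepsilon_{\ell^*}\ge L\omega/\kappa$. Each of its at most $L$ terms then averages to at most $\omega^2/\varepsilon_{\ell^*}\le\kappa\omega/L$. ∎

Give *weight* $\varepsilon_\ell$ to every round of a phase with index $\ell$, including audit rounds.

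**Lemma 6.** The phases of Stages 1 and 3 have total weight $O(L^2\sqrt{dsn/m})$. Stage 2 has weight $O(\sqrt{dn/m}+L\,dsn/W)$. The phases with index $0$ last $O(L^2\sqrt{dn})$ rounds in total.

*Proof.* By (2), we have $d^2\le\sqrt{dn/m}$, $\ S\le sL$, and $d/\omega\le2\sqrt{dn}/L^4$. The pooled calls to Elim in one stage weigh at most

$$\sum_\ell\varepsilon_\ell\min\Big\{n,\ 2d^2+\frac{2dS}{m\varepsilon_\ell^2}\Big\}=O\big(d^2+\sqrt{dSn/m}\big).$$

The $J_x$ are distinct positive integers, so an audit lasts at most $d^2+T(1+2\log d)\le d^2+TL$ rounds. By (7), $\varepsilon_\ell/\tau_\ell\le2dL/(\kappa\omega)$. All audits together therefore weigh

$$O\big(d^2+dL^6/(\omega\sqrt m)\big)=O\big(L^2\sqrt{dn/m}\big).$$

In Stage 2 every $\varepsilon_\ell$ exceeds $\omega/10$, so its weight is $O(d^2+dS/\omega)$. Finally, audit $0$ has length equal to its weight, and a call to Elim with $\varepsilon=1$ lasts $O(d^2L)$ rounds. ∎

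### 7.2 Proof of Theorem 4

Under a $\sigma$-sub-Gaussian population,

$$|\langle x,\theta_i-\mu\rangle|\le\sigma\sqrt{2S}\qquad\text{for all }x\in\mathcal A,\ i\le m,\tag{12}$$

except with probability $2me^{-L}$. This implies (8). Also, $\max_i\hat R_i\le2n\max_i\|\theta_i\|$ has second moment $O(n^3)$. By Cauchy–Schwarz, events of probability $O(n^{-8})$ contribute $O(1)$ to the regret. We may therefore work on the good event and assume (12).

**Part (a).** Fix parameters satisfying (8). By (7), (9) and Lemma 5, the average regret in one round is bounded as follows.

| Round | Average regret at most |
|---|---|
| Stage 1 or 2, phase $0$ | $4\sqrt S$ |
| Stage 1, phase $1\le\ell\le\ell^*$ | $10\varepsilon_\ell+2\varepsilon_{\ell-1}$ |
| Stage 1, phase $\ell>\ell^*$ | $10\varepsilon_\ell+(1+3\kappa)\omega$ |
| Stage 2, phase $\ell\ge1$ | $10\varepsilon_\ell$ |
| Stage 3 | $\omega$ |

The last row holds because every action of $\mathcal C_i$ is $\omega$-optimal for agent $i$. By Lemma 6, the total is at most

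$$(1+3\kappa)n\omega+O(L^3\sqrt{dsn})\le(1-2\kappa)W+\kappa W.$$

The complement of the good event adds $O(\sqrt S\,n^{-7})\le\kappa W$. This proves safety, and (12) gives the claim for populations.

**Gaussian populations.** Suppose the population is $P_{\mu,\sigma}$ and $m\ge16L/\kappa^2$. Consider Stage 1 with alarms disabled, which agrees with the actual run until the first alarm. Its designs depend on the parameters only through $\bar\theta$. They are therefore independent of the Gaussian residuals $(\theta_i-\bar\theta)_{i\le m}$.

Given the designs, $mq(x)$ is distributed as $\sigma^2\|x\|^2\chi^2_{m-1}$. Apply (10) with $\Lambda=0$, and a Gaussian tail bound to $f_i(x)$. Except with probability $O(n^{-8})$, every audited action $x$ and every agent $i$ satisfy

$$\tfrac12\sigma^2\|x\|^2\le q(x)\le(1+\kappa)\sigma^2,\qquad f_i(x)^2\le2L\sigma^2\|x\|^2\le4Lq(x).\tag{13}$$

**Part (b).** Here $\sigma\sqrt{2S}\le1$. By (12), all mean rewards lie in $[-2,2]$, so the gap bound $10\varepsilon_\ell$ also holds for $\ell=0$. Moreover, $|f_i|\le\phi:=2\sigma\sqrt{2S}$, so (9) is at most $\Delta(x)+2\phi$. Note that $n\phi=\tilde O(B(\sigma))$.

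By Lemma 6, each agent pays $\tilde O(B(\sigma))$ in Stage 1 and $\tilde O(B(\sigma)+dsn/W)$ in Stage 2. For Stage 3 there are two cases.

- If $20\phi\le\omega$, the best action for $\bar\theta$ is $(\omega/10)$-optimal for every agent. It therefore lies in every $\mathcal C_i$, and Stage 3 costs $\tilde O(B(\sigma))$, as Stage 1 does.
- If $20\phi>\omega$, Stage 3 costs at most $n\omega\le20n\phi$.

This proves the first claim.

Now let $n\sigma\sqrt d\le(1-\eta)W$. Then $(1+\kappa)\sigma^2\le\omega^2/d\le\tau_\ell$ for all $\ell\le\ell^*$. By Lemma 4, A-PE stays in Stage 1 provided that $q(x)\le(1+\kappa)\sigma^2$ for every audited $x$.

For $P_{\mu,\sigma}$ with $m\ge16L/\kappa^2$, this condition is part of (13). For smaller $m$, we have $dsn/W\le\sqrt{dsn}=\tilde O(B(\sigma))$, so the first claim suffices.

For a sub-Gaussian population, we use $q(x)\le\frac1m\sum_i\langle x,\theta_i-\mu\rangle^2$. By [11], a sum of squares of $m$ independent centered $\sigma$-sub-Gaussian variables exceeds $\sigma^2(m+2\sqrt{mS}+2S)$ with probability at most $e^{-S}$. If $m\ge C_0S$, a union bound over all $k$ actions gives the condition.

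**Part (c).** If $m<16L/\kappa^2$, use $R^{\max}\le mR^{\rm avg}$ and part (a). Otherwise, (6), (13) and Lemma 4 show that each passed audit $j$ gives $F_{i,j}^2\le8Ld\tau_j$ for every agent.

After audits $0,\dots,\ell$ have passed, (11) then gives $G_i+F_{i,\ell}=O(L\sqrt{d\tau_\ell})$. By (9), the table in part (a) holds for each agent up to a factor $O(L)$. Hence $\max_i\hat R_i=O(LW)$. ∎

### 7.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* A $W$-safe policy has $R^{\rm avg}(Q)\le W$, so Theorem 3 gives the lower bounds for $\sigma\le\sqrt{d/n}$. For larger $\sigma$, we have $dsn/W\le B(\sigma)$, and Theorem 3(a) suffices.

For the upper bounds with $\sigma\le\sqrt{d/n}$, apply Theorem 4(b). Use A-PE$(W)$ for the second row. Use A-PE$(n)$ for the first row, noting that $ds\le B(\sigma)$. For $\sigma>\sqrt{d/n}$, A-PE$(W_0)$ is $W$-safe, and Theorem 4(c) gives both rows. ∎

*Proof of Theorem 2.* When $\sigma$ is known, use A-PE$(n)$ or A-PE$(W_0)$ as above. Theorem 4 gives both requirements with $\rho=\tilde O(1)$.

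For the upper bound on $\rho^*$, let $\rho_0=\min\{m^{1/4},(d/s)^{1/6}\}$. Run A-PE with $W=\rho_0W_0\le L^4d\sqrt n\le n$. If $\sigma>\sqrt{d/n}$, parts (a) and (c) of Theorem 4 give ratio $\tilde O(\rho_0)$. If $\sigma\le\sqrt{d/n}$ and $n\sigma\sqrt d\le(1-\eta)W$, part (b) gives ratio $\tilde O(1)$. In the remaining case,

$$B(\sigma)\ge\sqrt{dsn}\Big(m^{-1/2}+\tfrac12\rho_0\sqrt{s/d}\Big)\ge\frac{\sqrt{dsn}}{2\rho_0^2}.$$

Then $dsn/W\le2\rho_0B(\sigma)$, and part (b) gives ratio $\tilde O(\rho_0)$.

For the lower bound, suppose every action set admits a $\rho$-competitive policy. Theorem 3(a) gives $\rho=\Omega(1)$. Set

$$W=\max\{2\rho,L^4\}\sqrt{dsn}=\tilde O(\rho\sqrt{dsn}),\qquad\sigma=\frac{2W}{n\sqrt d}.$$

If $\sigma>\sqrt{d/n}$, then $\rho=\tilde\Omega(\sqrt{d/s})$ and we are done.

Otherwise $W\le n$, and Theorem 3(b) applies. Its population $Q$ lies in the unit ball, so it is $1$-sub-Gaussian by Hoeffding's lemma. A $\rho$-competitive policy thus has $R^{\rm avg}(Q)\le\rho B(1)\le W$. Consequently,

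$$\rho\big(\sqrt{dsn/m}+2W\sqrt{s/d}\big)\ge\rho B(\sigma)=\Omega(dsn/W).$$

This gives $\rho^2/\sqrt m+\rho^3\sqrt{s/d}=\tilde\Omega(1)$, and hence $\rho=\tilde\Omega(\rho_0)$. ∎

## 8 Conclusion

The finite-action regret of CP-PE is optimal up to logarithms when the heterogeneity is known. Without that knowledge, keeping its global and individual guarantees together costs a factor $\tilde\Theta(\min\{m^{1/4},(d/\log k)^{1/6}\})$. The cause is a threshold at $W=n\sigma\sqrt d$, above which checking the population model cannot be divided among the agents.

Our hard action sets are random codes scaled to the horizon. It remains open to find the threshold for a given action set, and to remove the logarithmic factors and the condition $n\ge md^3$.
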